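\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\MASE}{\operatorname{MASE}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bv}[1]{\Vert #1\Vert_{\mathrm{bv}}}

\title{Bandwidth Selection Beyond Short-Range Dependence:\\ A Simple Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated errors mislead the usual bandwidth selectors in nonparametric regression. Liu and Kong proposed to minimize the residual sum of squares of a local linear fit with an annular kernel, and then to rescale the minimizer for the Epanechnikov kernel. We give an elementary, self-contained proof that this bandwidth is asymptotically optimal. The local linear weights have bounded variation as functions of the bandwidth, so the Rademacher--Menshov inequality turns a variance bound into a bound for all bandwidths at once. The theorem needs two corrections: its leading constant must be changed, and the rescaling step requires the correlation range to be of smaller order than the bandwidth. We show that the printed statement is false without the latter condition, and that the condition is necessary for nonnegative correlations.
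\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent points of a compact set $\cX\subset\mathbb R^D$, drawn from a density $f$ that is continuous and positive on $\cX$ and zero elsewhere. The responses are
\begin{equation}\label{model}
Y_i=\mu(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with $\mu$ twice continuously differentiable in a neighborhood of $\cX$. Given the design $X=(X_1,\ldots,X_n)$, the errors satisfy
\[
\E(\varepsilon_i\mid X)=0,\qquad \cov(\varepsilon_i,\varepsilon_j\mid X)=\Sigma_{ij}=\sigma^2\rho_{ij},\qquad \rho_{ij}=\rho_n(\|X_i-X_j\|),
\]
where $\sigma>0$ and $\rho_n(\|\cdot\|)$ is an unknown measurable correlation function on $\mathbb R^D$.

Ordinary cross-validation confuses correlated noise with signal; see Opsomer et al.\ \cite{OWY}. One remedy is to leave out a whole neighborhood of each observation, as studied by Chu and Marron \cite{CM} and Hall et al.\ \cite{HLP}. Another is to use a kernel that vanishes at the origin \cite{KPMK,DDSD}. De Brabanter et al.\ \cite{DCGO} established the optimality of this second method for random designs with short-range dependence. Liu and Kong \cite{LK} allow slower decay in any dimension by using a kernel supported on an annulus, followed by the factor method of M\"uller et al.\ \cite{MSS}.

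Their main result, Theorem 1 of \cite{LK}, is the subject of this paper. The route described in their appendix computes the conditional mean of the residual sum of squares, passes from averaged to integrated risk, bounds the conditional variance, and expands the risk. These statements concern one bandwidth at a time. Moreover, the stated variance bound permits fluctuations of order $h^2$, while the risk has order $h^4$, so a further argument is needed to locate the minimizer. The detailed proofs in \cite{LK} are deferred to a supplement that was not available to us. Our comparison is with the appendix, and we use none of its results.

Our proof rests on one observation: \emph{the bounded variation norm in $h$ of a local linear weight obeys the same bound as the weight itself.} This norm is submultiplicative, so the bounds pass to the coefficients of the residual sum of squares. A maximal inequality then controls the whole bandwidth interval at the cost of a logarithm. The dependence enters this step only through the largest eigenvalue of $\Sigma$. There are no fourfold sums of correlations to classify, no moments above the fourth, and no special treatment of boundary points or of jumps of the kernel.

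Several ingredients are classical. Subtracting $n^{-1}\sum\varepsilon_i^2$ and bounding a linear and a quadratic form is the scheme of H\"ardle and Marron \cite{HM} and Li \cite{Li}, who obtain uniformity from higher moments and union bounds. Lemma \ref{max} is the inequality of Rademacher \cite{Ra} and Menshov \cite{Me} combined with convexity; see Bennett \cite{Be} for related matrix forms. Lemma \ref{design} is a crude relative of the results of Einmahl and Mason \cite{EM}, and the interior expansion of the weights is that of Ruppert and Wand \cite{RW}. We prove each in the form needed.

Section 2 states the theorem and explains the corrections. Section 3 is a short discussion. The Appendix contains all proofs.

\section{Bandwidth Selection}

\subsection{Method and theoretical properties}

Write $m$ for Lebesgue measure, $B(x,r)$ for a closed ball, $\Delta$ for the Laplacian, and
\[
h_n=n^{-\alpha/(D+4)},\qquad\text{so that}\qquad n^{-\alpha}=h_n^{D+4}.
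\]
Assumptions A1 to A3 are those of \cite{LK}, with moments taken given the design. Assumption A0 spells out regularity that is left implicit there.
\begin{description}
\item[A0:] $\Lambda_f=\int(\Delta\mu)^2f>0$, and each point of $\cX$ is the vertex of a circular cone of fixed aperture and radius contained in $\cX$.
\item[A1:] For some $\alpha\in(0,1]$, $n^\alpha\int|\rho_n(\|u\|)|\,du\le C_{\max}$ and $n^\alpha\int\rho_n(\|u\|)\,du\to C_\rho>0$.
\item[A2:] For some $\tau_n=O(h_n)$, $n^\alpha\int_{\|u\|\ge\tau_n}|\rho_n(\|u\|)|\,du\to0$.
\item[A3:] $\cov(\varepsilon_i\varepsilon_j,\varepsilon_k\varepsilon_l\mid X)=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}$ for all $i,j,k,l$.
\end{description}
Convex bodies and Lipschitz domains satisfy the cone condition. It ensures that the estimator exists near the boundary.

Let $K_z$ be a radial probability density on $\mathbb R^D$ that is positive and Lipschitz for $0<c_1<\|u\|<c_2$ and zero off the closure of this annulus. It may jump at the two edges. Let $K_o$ be the Epanechnikov kernel, in spherical or product form. For $K\in\{K_z,K_o\}$ put $\mu_2(K)=\int u_1^2K(u)\,du$ and $\mu(K^2)=\int K^2$. With $z(u)=(1,u^T)^T$ and $u_j=(X_j-x)/h$, the local linear estimator is $\widehat\mu_{h,K}(x)=\sum_jw_j(x,h)Y_j$, where
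\begin{equation}\label{weights}
w_j(x,h)=\frac{K(u_j)}{nh^D}\,e_1^TS^{-1}z(u_j),\qquad
S=S(x,h)=\frac1{nh^D}\sum_jK(u_j)z(u_j)z(u_j)^T.
\end{equation}
The risk and the selection criterion are
\[
\MISE(h,K)=\E\Big[\int(\widehat\mu_{h,K}-\mu)^2f\,\Big|\,X\Big],\qquad
\RSS(h,K)=\frac1n\sum_i\{Y_i-\widehat\mu_{h,K}(X_i)\}^2.
\]
The risk is taken to be infinite if the estimator is undefined on a set of positive measure. The procedure of \cite{LK} has three steps.
\begin{description}
\item[Step 1:] Let $\widehat h(K_z)$ minimize $\RSS(h,K_z)$ over $\mathcal H_n=(a_1h_n,a_2h_n)$, where $0<a_1<a_2$.
\item[Step 2:] Set $\widehat h(K_o)=\kappa\,\widehat h(K_z)$, where $\kappa^{D+4}=\mu(K_o^2)\mu_2(K_z)^2/\{\mu_2(K_o)^2\mu(K_z^2)\}$.
\item[Step 3:] Fit with kernel $K_o$ and bandwidth $\widehat h(K_o)$.
\end{description}
Throughout, a minimizer may be replaced by any point at which the infimum is reached up to $o_p(h_n^4)$. Define
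\[
V=\begin{cases}\sigma^2C_\rho,&0<\alpha<1,\\ \sigma^2\{C_\rho+m(\cX)\},&\alpha=1,\end{cases}
\qquad
t(K)=\left\{\frac{DV\mu(K^2)}{\Lambda_f\,\mu_2(K)^2}\right\}^{1/(D+4)}.
\]

\begin{theorem}\label{main}
Assume model \eqref{model}, A0 to A3, and $c_1a_1>\limsup\tau_n/h_n$.

(i) Step 1 is asymptotically optimal for $K_z$:
\[
\MISE(\widehat h(K_z),K_z)\Big/\inf_{h\in\mathcal H_n}\MISE(h,K_z)=1+o_p(1).
\]
Also, $\MISE(\widehat h(K_o),K_o)=O_p(n^{-4\alpha/(D+4)})$.

(ii) Suppose that $\tau_n=o(h_n)$, so that any $c_1>0$ is allowed, and that $a_1<t(K_z)<a_2$. Let $h^*$ minimize $\MISE(h,K_o)$ over $(0,h_0]$, where $h_0>0$ is a sufficiently small constant. Then
\begin{equation}\label{ratios}
\frac{\MISE(\widehat h(K_o),K_o)}{\MISE(h^*,K_o)}=1+o_p(1),\qquad
\frac{|\widehat h(K_o)-h^*|}{h^*}=o_p(1),
\end{equation}
and
\begin{equation}\label{value}
\MISE(\widehat h(K_o),K_o)=\Big\{C_1\big[\mu(K_o^2)^2\mu_2(K_o)^D\big]^{\frac2{D+4}}+o_p(1)\Big\}\,n^{-\frac{4\alpha}{D+4}},
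\end{equation}
where $C_1=\frac{D+4}4(\Lambda_f/D)^{D/(D+4)}V^{4/(D+4)}$.
\end{theorem}

\subsection{Issues with the original statement}

Three conditions above make the wording of \cite{LK} precise. The inequality for $c_1a_1$ quantifies their requirement that $c_1$ be large enough. The condition $a_1<t(K_z)<a_2$ says that the search interval contains its target. Finally, no range is given there for $h^*$, but the risk is analyzed for $h\to0$ and $n^\alpha h^D\to\infty$. Our range includes all such bandwidths. The Remark in Section \ref{oracle} shows that $h^*$ may range over $(0,\infty)$, unless some fixed bandwidth has no asymptotic bias at all, in which case the unrestricted claim is false.

Two further differences are corrections. First, the constant printed in \cite{LK} is $2(\Delta_f/2)^{D/(D+4)}V^{4/(D+4)}$ with $\Delta_f=\int f\Delta\mu$. Multiplying the responses by $\lambda>0$ multiplies this number by $\lambda^{(D+8)/(D+4)}$ and the risk by $\lambda^2$, so it cannot be right. Second, \cite{LK} asserts part (ii) with $\tau_n=O(h_n)$. That assertion is false.

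\begin{proposition}\label{sharp}
(a) Assume A0 to A3 and $\rho_n\ge0$. If \eqref{ratios} and \eqref{value} hold, then A2 holds for some $\tau_n=o(h_n)$.

(b) There is a Gaussian model that meets every hypothesis of Theorem \ref{main} except $\tau_n=o(h_n)$, and in which both statements in \eqref{ratios} fail.
\end{proposition}

The condition $\tau_n=o(h_n)$ is met whenever $\rho_n(t)=\rho(n^{\alpha/D}t)$ satisfies A1: take $\tau_n=n^{-\alpha/(D+2)}$. This covers the spherical and exponential models for every $\alpha\in(0,1]$.

\section{Discussion}

The two stages of the method have different limits. The annular kernel removes the effect of correlation from the criterion even when the correlation range is comparable to the bandwidth. In that regime, however, the variance depends on the function $K*K$, and not only on its value $\mu(K^2)$ at zero. This is why the factor method fails there. A data-driven replacement for $\kappa$ in that regime would be of interest. We have not considered the estimation of the covariance function, which is the other topic of \cite{LK}.

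\appendix
\section{Appendix: Key Results and Proofs}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure of the design. Positive constants $c,C$ may change from line to line and do not depend on $n$, $x$ or $h$. ``With high probability'' means with probability tending to one. Fix $R\ge1$ so that both kernels vanish outside $B(0,R)$. Each kernel is bounded, even and almost everywhere continuous, has uniformly bounded variation along rays from the origin, and satisfies $\int uu^TK(u)\,du=\mu_2(K)I$.

\subsection{A maximal inequality and the local linear weights}

For a function $g$ on a compact interval, let $\bv g$ be $\sup|g|$ plus the total variation of $g$. Then $\bv{g_1g_2}\le\bv{g_1}\bv{g_2}$.

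\begin{lemma}\label{max}
Suppose that $\E(\sum_{k\le N}\beta_k\xi_k)^2\le\lambda\sum_k\beta_k^2$ for all real $\beta_1,\ldots,\beta_N$. Then, for nonrandom functions $g_k$,
\[
\E\sup_h\Big|\sum_{k\le N}g_k(h)\xi_k\Big|^2\le4\lambda(\log_22N)^2\sum_k\bv{g_k}^2.
\]
\end{lemma}

\begin{proof}
Dyadic blocks in $\{1,\ldots,N\}$ have $J\le\log_22N$ possible lengths. An initial segment is a disjoint union of at most $J$ blocks, and each index lies in at most $J$ blocks. By Cauchy--Schwarz,
\begin{equation}\label{RM}
\E\max_l\Big|\sum_{k\le l}\beta_k\xi_k\Big|^2\le J\sum_{\text{blocks }Q}\E\Big|\sum_{k\in Q}\beta_k\xi_k\Big|^2\le\lambda J^2\sum_k\beta_k^2.
\end{equation}
This holds for every ordering of the indices. If the $g_k$ are nondecreasing with $0\le g_k\le\beta_k$, then
\[
\sum_kg_k(h)\xi_k=\int_0^1\sum_{k:\,g_k(h)>s\beta_k}\beta_k\xi_k\;ds.
\]
For fixed $s$ the index sets increase with $h$, so they are initial segments of one ordering. By Jensen's inequality and \eqref{RM}, the expected squared supremum is at most $\lambda J^2\sum\beta_k^2$. A general $g_k$ is the difference of two such functions with $\beta_k=\bv{g_k}$.
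\end{proof}

Next we compare $P_n$ with $P$ locally. Let $\mathcal G$ consist of the indicator of $B(0,1)$, the products of $K$ with monomials of degree at most two, and the functions $K(\cdot)K(\cdot-v)$, $v\in\mathbb R^D$. Put
\[
d(x,h)=\sup_{g\in\mathcal G}\,h^{-D}\Big|\int g\Big(\frac{y-x}h\Big)\,(P_n-P)(dy)\Big|.
\]

\begin{lemma}\label{design}
For each $\eta>0$ there are $c,C$ such that, for all $x_0$ and $s>0$,
\[
\Pr\{d(x,h)>\eta\text{ for some }x\in B(x_0,s),\ h\ge s\}\le Ce^{-cns^D}.
\]
Consequently $\sup\{d(x,h):x\in\cX,\ h\ge ah_n\}=o_p(1)$ for each $a>0$.
\end{lemma}

\begin{proof}
First restrict to $s\le h\le2s$. Tile space by cubes $Q$ of diameter $\delta s$, with $\delta\le1$. At most $C_\delta$ of them meet $B(x_0,3Rs)$. By Bernstein's inequality for binomial counts, all of these satisfy $|P_n(Q)-P(Q)|\le\delta m(Q)$, except with probability $2C_\delta e^{-c_\delta ns^D}$. For any bounded $\gamma$,
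\[
\Big|\int_Q\gamma\,d(P_n-P)\Big|\le\|\gamma\|_\infty|P_n(Q)-P(Q)|+P(Q)\osc(\gamma,Q),
\]
where $\osc$ is the supremum minus the infimum. Summing over the cubes gives
\[
d(x,h)\le C\delta+C\sup_{g\in\mathcal G}\int\osc(g,B(u,\delta))\,du.
\]
For each $g$ the integral tends to zero with $\delta$, by dominated convergence. The convergence is uniform over $\mathcal G$, since the integral for $K(\cdot)K(\cdot-v)$ is at most $2\|K\|_\infty$ times that for $K$. Fix $\delta$ so that the bound is below $\eta$.

Now sum the exceptional probabilities over the scales $2^ks$, $k\ge0$; we may assume $ns^D\ge1$. For the last assertion, cover $\cX$ by $O(h_n^{-D})$ balls of radius $ah_n$ and use $nh_n^D\ge n^{4/(D+4)}$.
\end{proof}

The weights reproduce affine functions. Hence the conditional bias is
\begin{equation}\label{bias}
b(x,h)=\sum_jw_j(x,h)\{\mu(X_j)-\mu(x)-\nabla\mu(x)^T(X_j-x)\}.
\end{equation}
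Let $\omega(h)$ be the sum of the moduli of continuity of $f$ and $\nabla^2\mu$ on $\cX$ at distance $Rh$.

\begin{lemma}\label{wt}
(a) If $B(x,Rh)\subset\cX$ and $\delta=d(x,h)+\omega(h)$ is small enough, then
\[
w_j(x,h)=\frac{K(u_j)}{nh^Df(x)}\{1+O(\delta)\},\qquad
b(x,h)=h^2\{\tfrac12\mu_2(K)\Delta\mu(x)+O(\delta)\}.
\]
(b) Fix $0<a<a'$, put $r=Ra'h_n$, and take norms over $h\in[ah_n,a'h_n]$. With high probability, for all $x\in\cX$ and all $j$,
\[
P_n(B(x,r))\le Ch_n^D,\qquad
\bv{w_j(x,\cdot)}\le\frac{C}{nh_n^D}1\{\|X_j-x\|\le r\},\qquad
\bv{b(x,\cdot)}\le Ch_n^2.
\]
\end{lemma}

\begin{proof}
(a) We have $S=f(x)\operatorname{diag}(1,\mu_2(K)I)+O(\delta)$, which gives the weights. For $\|u_j\|\le R$, the braces in \eqref{bias} equal $h^2\{\frac12u_j^T\nabla^2\mu(x)u_j+O(\delta)\}$. Summing gives the bias.

(b) The first bound follows from Lemma \ref{design}. The same lemma and A0 give, uniformly in $x$, $h$ and unit vectors $\beta$,
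\[
\beta^TS\beta\ge\min_{\cX}f\int_{\Gamma_x}K(u)\{\beta^Tz(u)\}^2du-o_p(1),
\]
where $\Gamma_x$ is an infinite cone of fixed aperture with vertex $0$. The integral is positive, and is continuous in $\beta$ and in the axis of the cone. By compactness, $\|S^{-1}\|\le C$ with high probability.

Only the $O(nh_n^D)$ points in $B(x,r)$ enter \eqref{weights}. For each of them, the functions $K(u_j)$, $(h_n/h)^D$ and the coordinates of $u_j$ have bounded $\mathrm{bv}$ norm. So do the entries of $S$, by submultiplicativity. So do those of $S^{-1}$, because $S_1^{-1}-S_2^{-1}=S_1^{-1}(S_2-S_1)S_2^{-1}$. This proves the bound for $w_j$. The braces in \eqref{bias} are $O(h_n^2)$ for these points and do not depend on $h$, which proves the bound for $b$.
\end{proof}

\subsection{The residual sum of squares}

Define $\MASE$ as $\MISE$ with $f(x)\,dx$ replaced by $P_n(dx)$. We shall use twice the following consequence of A1:
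\begin{equation}\label{row}
\E\Big(\sum_j|\rho_{ij}|\,\Big|\,X_i\Big)\le1+\|f\|_\infty C_{\max}n^{1-\alpha}\le Cn^{1-\alpha}.
\end{equation}

\begin{theorem}\label{rss}
Under A0 to A3, if $c_1a_1>\limsup\tau_n/h_n$, then
\[
\sup_{h\in\mathcal H_n}\big|\RSS(h,K_z)-n^{-1}\|\varepsilon\|^2-\MASE(h,K_z)\big|=o_p(h_n^4).
\]
\end{theorem}

\begin{proof}
Put $L_{ij}=w_j(X_i,h)$, $b_i=b(X_i,h)$, $q=-2(I-L)^Tb$ and $A=L^TL-2L$. The residual vector is $(I-L)\varepsilon-b$, and $n\MASE=\|b\|^2+\operatorname{tr}(L^TL\Sigma)$. The difference to be bounded therefore equals
\begin{equation}\label{three}
\frac1n\sum_iq_i\varepsilon_i+\frac1n\sum_{i,j}A_{ij}(\varepsilon_i\varepsilon_j-\Sigma_{ij})-\frac2n\sum_{i,j}L_{ij}\Sigma_{ij}.
\end{equation}
Work on the event of Lemma \ref{wt}(b). The matrix $(\bv{L_{ij}})$ has entries at most $C/(nh_n^D)$, and row and column sums at most $C$. By submultiplicativity the same is true of $(\bv{A_{ij}})$, and $\bv{q_i}\le Ch_n^2$. Thus
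\[
\sum_i\bv{q_i}^2\le Cnh_n^4,\qquad\sum_{i,j}\bv{A_{ij}}^2\le Ch_n^{-D}.
\]

Given $X$, the variables $\varepsilon_i$ satisfy the hypothesis of Lemma \ref{max} with $\lambda=\|\Sigma\|$, the operator norm. The variables $\varepsilon_i\varepsilon_j-\Sigma_{ij}$ satisfy it with $\lambda=2\|\Sigma\|^2$, since A3 gives, for any matrix $H$,
\[
\var(\varepsilon^TH\varepsilon\mid X)=\operatorname{tr}\{H^T\Sigma(H+H^T)\Sigma\}\le2\|\Sigma\|^2\sum_{i,j}H_{ij}^2.
\]
Given $X_i$, the terms $|\rho_{ij}|$ are independent and lie in $[0,1]$, where $e^y\le1+2y$. So \eqref{row} yields $\E\exp\sum_j|\rho_{ij}|\le\exp(Cn^{1-\alpha})$. By Markov's inequality and a union bound, with high probability
\[
\|\Sigma\|\le\sigma^2\max_i\sum_j|\rho_{ij}|\le Cn^{1-\alpha}\log n=Cnh_n^{D+4}\log n.
\]
Lemma \ref{max} now bounds the conditional expected squared supremum of each of the first two terms in \eqref{three} by $Ch_n^{D+8}\log^4n=o(h_n^8)$.

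The annulus deals with the third term. For large $n$, $L_{ij}=0$ unless $\|X_i-X_j\|\ge c_1a_1h_n\ge\tau_n$. For all $h\in\mathcal H_n$ the term is therefore bounded in absolute value by
\[
\frac C{n^2h_n^D}\sum_{i\ne j}|\rho_{ij}|\,1\{\|X_i-X_j\|\ge\tau_n\}.
\]
By A2 this has mean $o(n^{-\alpha}h_n^{-D})=o(h_n^4)$.
\end{proof}

\subsection{The risk}

One calculation serves for both the averaged and the integrated risk. The function $(K*K)(v)=\int K(u)K(u-v)\,du$ is continuous, vanishes outside $B(0,2R)$, and equals $\mu(K^2)$ at zero.

\begin{theorem}\label{risk}
Under A0 and A1, uniformly for $t$ in any interval $[a,a']\subset(0,\infty)$, both $\MISE(th_n,K)$ and $\MASE(th_n,K)$ equal $h_n^4\{M_n(t,K)+o_p(1)\}$, where
\[
M_n(t,K)=\frac{\Lambda_f\mu_2(K)^2}4t^4+\frac{\sigma^2}{t^D}\Big\{1_{\{\alpha=1\}}m(\cX)\mu(K^2)+n^\alpha\!\int\rho_n(\|u\|)(K*K)\Big(\frac u{th_n}\Big)du\Big\}.
\]
The two terms come from the squared bias and the variance, respectively.
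\end{theorem}

\begin{proof}
Let $h=th_n$, and let $\nu$ be $P$ or $P_n$. The risk is
\[
\int b^2d\nu+\frac{\sigma^2h_n^4}{t^D}\,n^{\alpha-2}\sum_{j,k}\rho_{jk}G_{jk},\qquad G_{jk}=n^2h^D\int w_jw_k\,d\nu.
\]
Let $\cX_n=\{x:B(x,2r)\subset\cX\}$, with $r=Ra'h_n$. The cone condition and the Lebesgue density theorem give $m(\partial\cX)=0$. Hence $P(\cX_n)\to1$ and $P_n(\cX_n)=1-o_p(1)$. Use Lemma \ref{wt}(a) on $\cX_n$, Lemma \ref{wt}(b) elsewhere, and the law of large numbers for $\int(\Delta\mu)^2dP_n$. This gives the bias term.

By Lemma \ref{wt}(b), $|G_{jk}|\le C$ with high probability. By Lemmas \ref{wt}(a) and \ref{design}, uniformly in $t$, $k$ and $X_j\in\cX_n$,
\[
G_{jk}=\frac{1+o_p(1)}{f(X_j)^2h^D}\int K\Big(\frac{x-X_j}h\Big)K\Big(\frac{x-X_k}h\Big)\nu(dx)
=\frac{(K*K)((X_k-X_j)/h)}{f(X_j)}+o_p(1).
\]
By \eqref{row}, $n^{\alpha-2}\sum_{j,k}|\rho_{jk}|=O_p(1)$, and the rows with $X_j\notin\cX_n$ contribute $o_p(1)$ to this sum. So it remains to show that
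\[
U_n(t)=n^{\alpha-2}\sum_{j,k}\rho_{jk}\frac{(K*K)((X_k-X_j)/h)}{f(X_j)}
\]
differs from the braces in $M_n$ by $o_p(1)$. It suffices to do so for fixed $t$, because the functions $t\mapsto(K*K)(v/t)$, $v\in\mathbb R^D$, are equicontinuous on $[a,a']$.

The diagonal part of $U_n(t)$ is $n^{\alpha-1}\mu(K^2)\{m(\cX)+o_p(1)\}$. The rest has mean
\[
(1-n^{-1})\,n^\alpha\int\rho_n(\|u\|)(K*K)(u/h)\,P(\cX+u)\,du,
\]
and $P(\cX_n)\le P(\cX+u)\le1$ for $\|u\|\le2r$. Two off-diagonal summands have covariance $0$, $O(n^{-2\alpha})$ or $O(n^{-\alpha})$ according as they share zero, one or two indices. The variance is thus $n^{2\alpha-4}O(n^{3-2\alpha}+n^{2-\alpha})=O(1/n)$.
\end{proof}

\subsection{The optimal bandwidth and the proof of Theorem \ref{main}}\label{oracle}

The preceding results suffice if $h^*$ is sought among bandwidths of order $h_n$. The next one shows that other bandwidths do not compete.

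\begin{theorem}\label{loc}
Assume A0, A1, and A2 with $\tau_n=o(h_n)$. There are $h_0,c>0$ such that, for each $a\in(0,1)$, with high probability $\MISE(h,K_o)\ge ch_n^4/a$ for all $h\in(0,h_0]\setminus[ah_n,h_n/a]$.
\end{theorem}

\begin{proof}
Take a closed ball $U$ in the interior of $\cX$ on which $\Delta\mu\ne0$, and define $\ell_n$ by $n\ell_n^D=\log\log n$. By Lemma \ref{wt}(a), there are $\eta,h_0>0$ such that the weights are nonnegative and $b(x,h)^2\ge ch^4$ whenever $x\in U$, $h\le h_0$ and $d(x,h)\le\eta$. Let $U'$ be the set of $x\in U$ with $d(x,h)\le\eta$ for all $h\ge\ell_n$. Lemma \ref{design} with $s=\ell_n$ and Fubini's theorem give $m(U\setminus U')=o_p(1)$. Integrating $b^2f$ over $U'$ settles the case $h>h_n/a$.

Suppose $\ell_n\le h<ah_n$ and $x\in U'$. The form $\langle\pi,\pi'\rangle=\iint\rho_n(\|y-y'\|)\,\pi(dy)\pi'(dy')$ is positive semidefinite on finite signed measures. Indeed, write $d\pi=g\,dQ$ with $Q$ a probability measure and $g$ bounded, and draw independent $Z_i$ from $Q$. Then $\langle\pi,\pi\rangle$ is the limit of $\E N^{-2}\sum_{i,j\le N}g(Z_i)g(Z_j)\rho_n(\|Z_i-Z_j\|)\ge0$.

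Put $s=Rah_n$. Let $\pi$ give mass $w_j(x,h)$ to $X_j$; it is a probability measure on $B(x,s)$. Let $\pi'$ be Lebesgue measure on $B(x,2s)$. Since $\tau_n=o(s)$, A1 and A2 give $n^\alpha\langle\pi,\pi'\rangle\to C_\rho$ uniformly, and $n^\alpha\langle\pi',\pi'\rangle\le Cs^D$. By Cauchy--Schwarz,
\[
\var(\widehat\mu_{h,K_o}(x)\mid X)=\sigma^2\langle\pi,\pi\rangle\ge\sigma^2\frac{\langle\pi,\pi'\rangle^2}{\langle\pi',\pi'\rangle}\ge ca^{-D}h_n^4,
\]
with $c$ independent of $a$. Integrating over $U'$ settles this case.

Finally, $U$ contains at least $c\ell_n^{-D}$ disjoint balls of radius $2R\ell_n$. Each is free of design points with probability at least $(\log n)^{-C}$. These events are negatively correlated, as $(1-p-p')^n\le(1-p)^n(1-p')^n$. The number of empty balls thus has mean tending to infinity and variance at most its mean, so one is empty with high probability. On the concentric ball of half its radius, the estimator is undefined for every $h<\ell_n$. The risk is then infinite.
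\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The term $n^{-1}\|\varepsilon\|^2$ does not depend on $h$. By Theorems \ref{rss} and \ref{risk}, $\widehat h(K_z)/h_n$ therefore minimizes $M_n(\cdot,K_z)$ over $(a_1,a_2)$ up to $o_p(1)$. On compact sets $M_n$ is bounded by A1, and its bias term is bounded away from zero. Part (i) follows from Theorem \ref{risk}.

If $\tau_n=o(h_n)$, then A1, A2 and the continuity of $K*K$ at zero give, uniformly on compact subsets of $(0,\infty)$,
\[
M_n(t,K)\to M(t,K)=\tfrac14\Lambda_f\mu_2(K)^2t^4+V\mu(K^2)t^{-D}.
\]
This function has the unique minimizer $t(K)$ and the minimum $C_1[\mu(K^2)^2\mu_2(K)^D]^{2/(D+4)}$. Hence, in probability, $\widehat h(K_z)/h_n\to t(K_z)$ and $\widehat h(K_o)/h_n\to\kappa\,t(K_z)=t(K_o)$.

In Theorem \ref{loc}, choose $a$ so small that $c/a>M(t(K_o),K_o)$ and $a<t(K_o)<1/a$. Then $h^*/h_n\in[a,1/a]$ with high probability, and Theorem \ref{risk} gives $h^*/h_n\to t(K_o)$ in probability. Substituting both bandwidths into the uniform expansion proves \eqref{ratios} and \eqref{value}.
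\end{proof}

\noindent\textit{Remark (bandwidths above $h_0$).}
The mean $\E(\widehat\mu_{h,K_o}(x)\mid X)$ is a rational function of finitely many sample means. Their summands are $K_o((y-x)/h)p(y-x)\mu(y)^k$, with $p$ a monomial and $k\in\{0,1\}$. These are jointly continuous in $(y,x,1/h)\in\cX^2\times[0,1/h_0]$, and the limiting Gram determinant is positive by the cone condition. By the uniform law of large numbers, the mean converges uniformly to a function $\bar\mu_h(x)$ that is continuous in $(x,1/h)$.

Suppose that $\bar\mu_h\not\equiv\mu$ for every $h\ge h_0$. This also holds at $h=\infty$, since $\mu$ is not affine. By compactness, the risk is bounded away from zero on $[h_0,\infty)$ with high probability. Theorem \ref{main}(ii) then holds with $h^*$ minimizing over all $h>0$. If instead $\bar\mu_h\equiv\mu$ for some fixed $h$, its integrated squared bias is $O_p(1/n)$ and its weights are uniformly $O_p(1/n)$. By \eqref{row} its risk is $O_p(n^{-\alpha})=o_p(h_n^4)$, so the unrestricted statement fails.

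\subsection{Proof of Proposition \ref{sharp}}

(a) Put $t_o=t(K_o)$. By \eqref{ratios}, \eqref{value} and the definition of $h^*$, we have $\MISE(t_oh_n,K_o)\ge h_n^4\{M(t_o,K_o)+o_p(1)\}$. Theorem \ref{risk} and A1 then give
\[
\limsup_n\,n^\alpha\int\rho_n(\|u\|)\Big\{\mu(K_o^2)-(K_o*K_o)\Big(\frac u{t_oh_n}\Big)\Big\}du\le0.
\]
Now $\mu(K_o^2)-(K_o*K_o)(v)=\frac12\int\{K_o(u)-K_o(u-v)\}^2du$ is nonnegative, and is bounded away from zero outside each neighborhood of $0$. Hence $n^\alpha\int_{\|u\|\ge\delta h_n}\rho_n(\|u\|)\,du\to0$ for every $\delta>0$. Take $\tau_n=\delta_nh_n$ with $\delta_n\to0$ slowly enough.

(b) Take $D=1$, $0<\alpha<1$, $\sigma=1$, $f=1$ on $[0,1]$ and $\mu(x)=x^2/2$. Let the errors be Gaussian with $\rho_n(0)=1$ and
\[
\rho_n(|u|)=h_n^4\phi(u/h_n)\quad(u\ne0),\qquad\phi(s)=\theta^{-1}(1-|s|/\theta)_+.
\]
For large $n$ this is a triangular covariance plus a nugget. It satisfies A1 with $C_\rho=1$ and A2 with $\tau_n=\theta h_n$. Fix $c_1\ge1$ and let $K_z(u)=2K_o(4(|u|-c_1)-1)$. This is a Lipschitz kernel with $c_2=c_1+\frac12$, $\mu(K_z^2)=2\mu(K_o^2)$ and $\kappa^5=\frac{25}2\mu_2(K_z)^2>1$. Fix $a_1<t(K_z)<a_2$. Here $M_n$ does not depend on $n$ and equals
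\[
M^\theta(t,K)=\tfrac14\mu_2(K)^2t^4+t^{-1}\int\phi(s)(K*K)(s/t)\,ds.
\]
It converges locally uniformly to $M(t,K)$ as $\theta\to0$. Choose $\theta\le a_1/4$ so small that the compact set $\mathcal T$ of minimizers of $M^\theta(\cdot,K_z)$ on $[a_1,a_2]$ contains neither endpoint. Note that $c_1a_1>\theta$.

For $|v|\le2$, direct integration gives
\[
g(v):=(K_o*K_o)(v)=\tfrac3{160}(32-40v^2+20|v|^3-|v|^5),
\]
and $(K_z*K_z)(v)=2g(4v)$ for $|v|\le\frac12$. The even function $\psi(v)=(vg(v))'$ is strictly decreasing on $[0,1]$. At $t\in\mathcal T$ the derivative of $M^\theta(\cdot,K_z)$ vanishes, which means that
\[
\int\phi(s)\psi(4s/t)\,ds=\tfrac12\mu_2(K_z)^2t^5=\mu_2(K_o)^2(\kappa t)^5.
\]
The derivative of $M^\theta(\cdot,K_o)$ at $\kappa t$ is therefore
\[
(\kappa t)^{-2}\int\phi(s)\Big\{\psi\Big(\frac{4s}t\Big)-\psi\Big(\frac s{\kappa t}\Big)\Big\}ds<0.
\]
By compactness there is $\delta>0$ with $M^\theta(\kappa t+\delta,K_o)\le M^\theta(\kappa t,K_o)-\delta^2$ for all $t\in\mathcal T$. By Theorems \ref{rss} and \ref{risk}, the distance from $\widehat h(K_z)/h_n$ to $\mathcal T$ is $o_p(1)$. So the risk at $\widehat h(K_o)+\delta h_n$ is smaller, by at least $\{\delta^2+o_p(1)\}h_n^4$, than the risk at any bandwidth $\widehat h(K_o)\{1+o_p(1)\}$. Both statements in \eqref{ratios} fail.

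The same model is a counterexample for arbitrarily large $c_1$: dilating $K_z$ by any factor, and dividing $a_1$ and $a_2$ by that factor, leaves $\widehat h(K_o)$ unchanged. \qed

\end{document}
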